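\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Jb}{\mathbb{J}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ran}{\mathfrak{R}}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\title{Modifying eigenvalues of structured matrices by spectral projectors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Let $A$ belong to the Jordan or Lie algebra of an orthosymmetric scalar product. Suppose that some eigenvalues of $A$ are to be replaced by given targets, and that both these eigenvalues and their targets respect the eigenvalue pairing of the algebra. Ganai and Adhikari described all structured perturbations which make the replacement without changing the associated Jordan chains. When a complete set of these chains is given, they also found an explicit low rank perturbation which leaves all other Jordan pairs intact. We give a short proof of their theorem which uses only the decomposition of $\C^n$ into generalized eigenspaces. The low rank perturbation is a linear combination of the spectral projectors of $A$, and it is structured because taking adjoints permutes these projectors. One argument covers both algebras and arbitrary Jordan structure, and it gives real perturbations when the matrices are real and the spectral data are symmetric under conjugation.

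\medskip
\noindent{\bf Keywords.} Spectral projector, no spillover perturbation, Jordan chain, Jordan algebra, Lie algebra

\section{Introduction}\label{sec:intro}

In deflation, pole assignment and model updating one has to move a few eigenvalues of a matrix without disturbing the others. The classical tool is the following result, due to Brauer \cite{Brauer} for $p=1$ and to Rado in general (see Perfect \cite{Perfect}).

\begin{theorem}[Brauer, Rado]
Let $A\in\C^{n\times n}$ and $AX=X\Lam$, where $X\in\C^{n\times p}$ has rank $p$ and $\Lam$ is diagonal. For every $C\in\C^{p\times n}$, the eigenvalues of $A+XC$ are obtained from those of $A$ by replacing the eigenvalues of $\Lam$ with those of $\Lam+CX$.
\end{theorem}

Variants are known for defective eigenvalues \cite{CL}, matrix polynomials \cite{BM} and symplectic matrices \cite{Salt}. A general update $XC$ changes the remaining eigenvectors and destroys any symmetry of $A$. Ganai and Adhikari \cite{GA} showed how to avoid both effects for the following classes of matrices.

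Fix $\star\in\{T,*\}$, signs $\ep_1,\ep_2\in\{1,-1\}$ and a nonsingular $H\in\C^{n\times n}$ with $H^\star=\ep_1H$. (In \cite{GA} the matrix $H$ is unitary, which we shall not need.) The adjoint of $B$ for the scalar product $y^\star Hx$ is $B^{[\star]}=H^{-1}B^\star H$. It satisfies $(BC)^{[\star]}=C^{[\star]}B^{[\star]}$ and $(\lam B+C)^{[\star]}=\lam^\star B^{[\star]}+C^{[\star]}$, where $\lam^\star$ means $\lam$ if $\star=T$ and $\overline\lam$ if $\star=*$. The set
\begin{equation}\label{eq:S}
\Sb=\{B\in\C^{n\times n}: B^{[\star]}=\ep_2B\}=\{B\in\C^{n\times n}:(HB)^\star=\ep_1\ep_2HB\}
\end{equation}
is the Jordan algebra $\Jb$ of the scalar product if $\ep_2=1$, and its Lie algebra $\Lb$ if $\ep_2=-1$. The \emph{eigenvalue pairing} of $\Sb$ is the involution $\lam\mapsto\lam^\sharp:=\ep_2\lam^\star$ of $\C$.

We call $(X,\Lam)$ an \emph{invariant pair} of $A$ if $X$ has full column rank and $AX=X\Lam$. If $\Lam$ is the $k\times k$ Jordan block $J_k(\lam)$, we call $(\lam,X)$ a \emph{Jordan pair}. Two invariant pairs $(X_c,\Lam_c)$ and $(X_f,\Lam_f)$ are \emph{complementary} if $\mat{X_c&X_f}$ is square and nonsingular. We consider two problems from \cite{GA}.

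\medskip
\noindent{\bf Problem 1 (P1)} \emph{Let $A\in\Sb$, let $\Omega$ be a set of eigenvalues of $A$, and assign a target $\varphi(\lam)\in\C$ to each $\lam\in\Omega$, in such a way that
\begin{equation}\label{eq:pair}
\lam^\sharp\in\Omega\quad\text{and}\quad\varphi(\lam^\sharp)=\varphi(\lam)^\sharp\qquad\text{for all }\lam\in\Omega .
\end{equation}
Given Jordan pairs $(\lam_i,X_i)$ of $A$ with $\lam_i\in\Omega$, find all $\Delta A\in\Sb$ for which every $(\varphi(\lam_i),X_i)$ is a Jordan pair of $A+\Delta A$. Find also a no spillover solution, meaning one which keeps the Jordan pairs of the eigenvalues outside $\Omega$, without using those pairs.}

\medskip
\noindent{\bf Problem 2 (P2)} \emph{Let $(X_c,\Lam_c)$ and $(X_f,\Lam_f)$ be complementary invariant pairs of $A\in\Sb$. Without using the second pair, find $\Delta A\in\Sb$ which keeps it and replaces $\Lam_c$ by a given matrix $\Lam_a$.}

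\medskip
The main theorem of \cite{GA} is the solution of (P1). It is Theorem 3.4 there, with real versions in Theorems 3.7 and 3.9. Its proof derives orthogonality relations for Jordan chains from a Sylvester equation. It then works out the block form of their Gram matrix for each type of eigenvalue, checks a symmetry condition on these blocks, and applies the structured mapping theorem of Adhikari and Alam \cite{AA} together with a solution of (P2). The real case needs a new block computation and a further argument with permutation matrices. The closest related result is the update of structured pencils by Adhikari, Datta, Ganai and Karow \cite[Theorems 5.1 and 5.3]{ADGK}. It also rests on the Sylvester equation, and it takes the symmetry condition as a hypothesis.

Our contribution is a proof which needs none of these steps. If $P_\lam$ denotes the spectral projector of $A$ at $\lam$, then
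\begin{equation}\label{eq:E}
E=\sum_{\lam\in\Omega}\bigl(\varphi(\lam)-\lam\bigr)P_\lam
\end{equation}
visibly moves the eigenvalues as required and keeps every Jordan chain. The identity $P_\lam^{[\star]}=P_{\lam^\sharp}$ and condition \eqref{eq:pair} show in one line that $E\in\Sb$. The two formulas of \cite{GA} are then obtained by rewriting $E$. The whole proof consists of Lemma \ref{lem:unique}, Propositions \ref{prop:sym} and \ref{prop:formula}, and the argument for Theorem \ref{thm:main}; Theorem \ref{thm:real} adds the real case. For completeness we also deduce the solution of (P2) in \cite[Theorem 2.7]{GA}, under the same hypotheses. It is not used for (P1).

The ingredients are classical. For real symmetric matrices, \eqref{eq:E} is Hotelling's deflation. The symmetry of the projectors is a form of the orthogonality of root subspaces in an indefinite inner product \cite{GLR}, and an instance of the compatibility of matrix functions with adjoints \cite{HMMT}. The shape of the general solution is that of \cite{AA}, which extends work of Mackey, Mackey and Tisseur \cite{MMT}. We prove what we use of these facts. What we add is the observation that \eqref{eq:E} makes the case analysis unnecessary.

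\medskip
\noindent{\bf Notation.} We write $\sigma(A)$ for the set of eigenvalues of $A$, $\ran(X)$ for the column space of $X$, and $X^\dagger$ for its Moore--Penrose inverse. Thus $XX^\dagger$ is the orthogonal projector onto $\ran(X)$. A bar denotes entrywise conjugation, and $\Omega^\sharp=\{\lam^\sharp:\lam\in\Omega\}$.

\section{Describing invariant subspaces by spectral projectors}

In this section we characterize the spectral projectors by two equations, read off their symmetries, and apply them to (P2).

\subsection{Unstructured matrices}

For $A\in\C^{n\times n}$ and $\lam\in\C$ let $\V_\lam=\ker(A-\lam I)^n$. This subspace is invariant under $A$, its dimension is the algebraic multiplicity of $\lam$, and it contains the columns of $X$ for every Jordan pair $(\lam,X)$. We use the primary decomposition
\[
\C^n=\bigoplus_{\lam\in\C}\V_\lam .
\]
The \emph{spectral projector} $P_\lam$ is the projector onto $\V_\lam$ along the other summands, so $P_\lam\ne0$ exactly when $\lam\in\sigma(A)$. Evaluating on each summand gives
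\begin{equation}\label{eq:res}
\sum_\lam P_\lam=I,\qquad (A-\lam I)^nP_\lam=P_\lam(A-\lam I)^n=0 .
\end{equation}
For $\Omega\subseteq\sigma(A)$ we put $\V_\Omega=\bigoplus_{\lam\in\Omega}\V_\lam$ and $P_\Omega=\sum_{\lam\in\Omega}P_\lam$.

\begin{lemma}\label{lem:unique}
Let $R_\lam$, $\lam\in\C$, be matrices, only finitely many nonzero, such that $\sum_\lam R_\lam=I$ and $(A-\lam I)^nR_\lam=0$ for all $\lam$. Then $R_\lam=P_\lam$ for all $\lam$. In particular, if $A$ is real then $\overline{P_\lam}=P_{\overline\lam}$.
\end{lemma}

\begin{proof}
Every vector $x$ equals $\sum_\lam R_\lam x$, and $R_\lam x\in\V_\lam$. Hence $R_\lam x=P_\lam x$. If $A$ is real, conjugating \eqref{eq:res} shows that the matrices $R_{\overline\lam}=\overline{P_\lam}$ satisfy the hypothesis.
\end{proof}

\subsection{Structured matrices}

The next identity is the key to both problems.

\begin{proposition}\label{prop:sym}
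If $A\in\Sb$, then $P_\lam^{[\star]}=P_{\lam^\sharp}$ for all $\lam\in\C$.
\end{proposition}

\begin{proof}
We have $(A-\lam I)^{[\star]}=\ep_2(A-\lam^\sharp I)$. So taking adjoints in \eqref{eq:res} gives $\sum_\lam P_\lam^{[\star]}=I$ and $(A-\lam^\sharp I)^nP_\lam^{[\star]}=0$. Apply Lemma \ref{lem:unique} with $R_{\lam^\sharp}=P_\lam^{[\star]}$.
\end{proof}

It follows that the projector for a set closed under the pairing can be computed from its range alone.

\begin{proposition}\label{prop:formula}
Let $A\in\Sb$ and $\Omega=\Omega^\sharp\subseteq\sigma(A)$, and let the columns of $X$ form a basis of $\V_\Omega$. Then $G=X^\star HX$ is nonsingular and $P_\Omega=XG^{-1}X^\star H$.
\end{proposition}

\begin{proof}
We have $P_\Omega X=X$, and $P_\Omega=XY$ for some $Y$. Proposition \ref{prop:sym} gives $P_\Omega^\star H=HP_\Omega$. Therefore
\[
X^\star H=X^\star P_\Omega^\star H=X^\star HP_\Omega=GY .
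\]
The left side has full row rank, so $G$ is nonsingular and $Y=G^{-1}X^\star H$.
\end{proof}

We now turn to (P2). A reader interested only in (P1) may go to Section \ref{sec:main}.

\begin{theorem}[{\cite[Theorem 2.7]{GA}}]\label{thm:sub}
Let $(X_c,\Lam_c)$ and $(X_f,\Lam_f)$ be complementary invariant pairs of $A\in\Sb$ with $\Lam_c\in\C^{p\times p}$ and $\sigma(\ep_2\Lam_c^\star)\cap\sigma(\Lam_f)=\emptyset$. Then $G=X_c^\star HX_c$ is nonsingular. If $\Lam_a\in\C^{p\times p}$ satisfies $(G\Lam_a)^\star=\ep_1\ep_2G\Lam_a$, then
\[
\Delta A=X_c(\Lam_a-\Lam_c)G^{-1}X_c^\star H
\]
belongs to $\Sb$, has rank at most $p$, and satisfies $(A+\Delta A)X_c=X_c\Lam_a$ and $(A+\Delta A)X_f=X_f\Lam_f$.
\end{theorem}

\begin{proof}
Put $\Omega=\sigma(\Lam_c)$. By Proposition \ref{prop:sym} the set $\sigma(A)=\Omega\cup\sigma(\Lam_f)$ is closed under $\sharp$, and by hypothesis $\Omega^\sharp$ misses $\sigma(\Lam_f)$. Hence $\Omega^\sharp\subseteq\Omega$, and the two sets are equal since they have the same size. So $\Omega$ misses $\sigma(\Lam_f)$, which gives $\ran(X_c)=\V_\Omega$ and $P_\Omega X_f=0$.

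By Proposition \ref{prop:formula}, $G$ is nonsingular and $P_\Omega=X_cY$ with $Y=G^{-1}X_c^\star H$. Thus $YX_c=I$ and $YX_f=0$. As $\Delta A=X_c(\Lam_a-\Lam_c)Y$, the two equations and the rank bound follow. Finally $HX_c=P_\Omega^\star HX_c=Y^\star G$, so that
\[
H\Delta A=Y^\star\bigl(G\Lam_a-X_c^\star(HA)X_c\bigr)Y .
\]
Both terms in the parentheses satisfy $M^\star=\ep_1\ep_2M$. Hence $\Delta A\in\Sb$ by \eqref{eq:S}.
\end{proof}

The last step is the congruence used in \cite[Theorem 5.1]{ADGK}. A second expression is given in \cite{GA} for the case that $X_f$ is known. It defines the same matrix, since $\Delta A$ is prescribed on the columns of $\mat{X_c&X_f}$.

\section{Shifting eigenvalues and keeping Jordan chains}\label{sec:main}

In this section we solve (P1). Let $(\lam_i,X_i)$, $i=1,\dots,m$, be Jordan pairs of $A$ with $\lam_i\in\Omega$, where an eigenvalue may occur several times. Let $k_i$ be the number of columns of $X_i$, and set
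\begin{gather*}
X_c=\mat{X_1&\cdots&X_m},\qquad \Lam_c=\diag\bigl(J_{k_1}(\lam_1),\dots,J_{k_m}(\lam_m)\bigr),\\
\Lam_a=\diag\bigl(J_{k_1}(\varphi(\lam_1)),\dots,J_{k_m}(\varphi(\lam_m))\bigr),\qquad D=\Lam_a-\Lam_c .
\end{gather*}
The matrix $D$ is diagonal. All the $(\varphi(\lam_i),X_i)$ are Jordan pairs of $A+\Delta A$ if and only if
\begin{equation}\label{eq:goal}
(A+\Delta A)X_c=X_c\Lam_a,\qquad\text{that is,}\qquad\Delta A\,X_c=X_cD .
\end{equation}
We call the given pairs \emph{complete} if the columns of $X_c$ form a basis of $\V_\Omega$. This is the hypothesis of \cite{GA} that all chains of the modified eigenvalues are listed and none of the remaining eigenvalues lies in $\Omega$.

\begin{theorem}\label{thm:main}
Let $A\in\Sb$, let $\Omega\subseteq\sigma(A)$ and $\varphi$ satisfy \eqref{eq:pair}, and let $X_c$, $\Lam_a$, $D$ be as above. Put $Q=I-X_cX_c^\dagger$.
\begin{itemize}
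\item[(a)] The matrices $\Delta A\in\Sb$ satisfying \eqref{eq:goal} are exactly
\begin{equation}\label{eq:all}
\begin{split}
\Delta A={}&X_cDX_c^\dagger+\ep_2H^{-1}(X_c^\dagger)^\star D^\star X_c^\star H\\
&-H^{-1}(X_c^\dagger)^\star X_c^\star HX_cDX_c^\dagger+H^{-1}Q^\star ZQ,
\end{split}
\end{equation}
where $Z\in\C^{n\times n}$ is arbitrary subject to $Z^\star=\ep_1\ep_2Z$.
\item[(b)] If the given pairs are complete, then $X_c^\star HX_c$ is nonsingular and
\begin{equation}\label{eq:nospill}
\Delta A=X_cD\,(X_c^\star HX_c)^{-1}X_c^\star H
\end{equation}
belongs to $\Sb$. It is the unique matrix which satisfies \eqref{eq:goal} and keeps every Jordan pair of $A$ with eigenvalue outside $\Omega$. Its rank is the sum of the algebraic multiplicities of those $\lam\in\Omega$ for which $\varphi(\lam)\neq\lam$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\delta(\lam)=\varphi(\lam)-\lam$ and $E=\sum_{\lam\in\Omega}\delta(\lam)P_\lam$. By \eqref{eq:pair} we have $\delta(\lam)^\star=\ep_2\delta(\lam^\sharp)$, so Proposition \ref{prop:sym} gives
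\[
E^{[\star]}=\sum_{\lam\in\Omega}\delta(\lam)^\star P_{\lam^\sharp}=\ep_2\sum_{\lam\in\Omega}\delta(\lam^\sharp)P_{\lam^\sharp}=\ep_2E .
\]
Thus $E\in\Sb$. On $\V_\lam$ the matrix $E$ is multiplication by $\delta(\lam)$ if $\lam\in\Omega$, and is zero otherwise. Hence $EX_c=X_cD$, the Jordan pairs with eigenvalue outside $\Omega$ are kept, and $E$ has the rank stated in (b).

\smallskip
(a) Write $\Delta A=E+H^{-1}W$. By \eqref{eq:S}, this is a solution of \eqref{eq:goal} in $\Sb$ if and only if $W^\star=\ep_1\ep_2W$ and $WX_c=0$. Such a $W$ satisfies $W=WQ$, hence also $W=Q^\star W$, and so $W=Q^\star WQ$. Conversely, since $QX_c=0$, the matrix $Q^\star MQ$ has both properties whenever $M^\star=\ep_1\ep_2M$. As $HE$ has this symmetry too, we may write $M=Z-HE$. The solutions are therefore
\begin{equation}\label{eq:short}
\Delta A=E+H^{-1}Q^\star(Z-HE)Q,\qquad Z^\star=\ep_1\ep_2Z .
\end{equation}
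With $\Pi=X_cX_c^\dagger=I-Q$ and $HE=\ep_2E^\star H$, the right side expands to
\[
E\Pi+\ep_2H^{-1}(E\Pi)^\star H-H^{-1}\Pi^\star H(E\Pi)+H^{-1}Q^\star ZQ .
\]
Since $E\Pi=X_cDX_c^\dagger$, this is \eqref{eq:all}.

\smallskip
(b) By Proposition \ref{prop:formula}, $G=X_c^\star HX_c$ is nonsingular and
\[
E=EP_\Omega=EX_cG^{-1}X_c^\star H=X_cDG^{-1}X_c^\star H .
\]
So \eqref{eq:nospill} is the matrix $E$. It is unique because the requirements prescribe $\Delta A$ on a Jordan basis of $A$.
\end{proof}

For real matrices, the same formulas give real perturbations even though the chains may be complex.

\begin{theorem}\label{thm:real}
In Theorem \ref{thm:main}, suppose also that $A$ and $H$ are real, that $\Omega$ and $\ran(X_c)$ are closed under conjugation, and that $\varphi(\overline\lam)=\overline{\varphi(\lam)}$ for $\lam\in\Omega$. Then the real $\Delta A\in\Sb$ satisfying \eqref{eq:goal} are exactly the matrices \eqref{eq:all} with $Z$ real and $Z^T=\ep_1\ep_2Z$. If the given pairs are complete, the condition on $\ran(X_c)$ is automatic and the matrix \eqref{eq:nospill} is real.
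\end{theorem}

\begin{proof}
By Lemma \ref{lem:unique}, $\overline E=\sum_{\lam\in\Omega}\delta(\overline\lam)P_{\overline\lam}=E$. The matrix $Q$ is real, because $\overline\Pi$ and $\Pi$ are orthogonal projectors onto the same subspace. Hence \eqref{eq:short} is real when $Z$ is real. Conversely, a real solution $\Delta A$ is obtained from the real matrix $Z=H\Delta A$, since $W=H(\Delta A-E)$ satisfies $W=Q^\star WQ$. For complete pairs, $\ran(X_c)$ is the range of the real matrix $P_\Omega$, and \eqref{eq:nospill} equals $E$.
\end{proof}

\begin{remark}
Take $\star=*$, so that $Q^\star=Q$. Then Theorem \ref{thm:main} gives \cite[Theorem 3.4]{GA}, where $\Omega$ is listed as pairs $\{\lam,\ep_2\overline\lam\}$ and points $\lam=\ep_2\overline\lam$. Theorem \ref{thm:real} with $\ep_2=-1$ gives \cite[Theorem 3.7]{GA}, where $\Omega$ consists of quadruples $\{\pm\lam,\pm\overline\lam\}$, imaginary pairs and real pairs. With $\ep_2=1$ it gives \cite[Theorem 3.9]{GA}, where $\Omega$ consists of conjugate pairs and real points. In each case the conditions imposed there on the targets imply ours. Theorems 3.5, 3.8 and 3.10 of \cite{GA} are the special cases of simple eigenvalues.

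The rank of \eqref{eq:nospill} is stated in \cite{GA} as the total multiplicity of $\Omega$. This tacitly assumes that every eigenvalue in $\Omega$ really moves, and under that assumption it agrees with Theorem \ref{thm:main}(b).
\end{remark}

\section{Numerical examples}

We illustrate the construction with two examples in exact arithmetic. In the first a defective eigenvalue is moved, and in the second one is kept.

\begin{example}
Let $\star=T$ and
\[
H=\mat{0&0&1\\0&1&0\\1&0&0},\qquad A=\mat{1&1&0\\0&2&1\\0&0&1}\in\Jb,\qquad X_c=\mat{1&0\\0&1\\0&-1}.
\]
Then $AX_c=X_cJ_2(1)$. Take $\Omega=\{1\}$ and $\varphi(1)=4$. Proposition \ref{prop:formula} gives
\[
G=\mat{0&-1\\-1&1},\qquad P_1=\mat{1&-1&-1\\0&0&-1\\0&0&1},\qquad A+3P_1=\mat{4&-2&-3\\0&2&-2\\0&0&4}.
\]
The last matrix lies in $\Jb$ and has the Jordan pair $(4,X_c)$. It keeps the eigenvector $(1,1,0)^T$ of $A$ for the eigenvalue $2$.
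\end{example}

\begin{example}
Let $\star=*$ and consider the real Hamiltonian matrix $A\in\Lb$ given by
\[
H=\mat{0&I_2\\-I_2&0},\qquad A=\mat{0&I_2\\-2K&0},\qquad K=\mat{1&-1\\-1&1}.
\]
The vector $x=(1,-1,2i,-2i)^T$ satisfies $Ax=2ix$. Take $\Omega=\{2i,-2i\}$, $\varphi(\pm2i)=\pm6i$ and $X_c=\mat{x&\overline x}$. Then $G=\diag(8i,-8i)$ and $D=\diag(4i,-4i)$, so \eqref{eq:nospill} is
\[
\Delta A=\operatorname{Re}(xx^*H)=\mat{0&K\\-4K&0}.
\]
This matrix is real, Hamiltonian and of rank $2$, and $(A+\Delta A)x=6ix$. It annihilates the Jordan chain $(1,1,0,0)^T$, $(0,0,1,1)^T$ of the eigenvalue $0$, which did not enter the computation.
\end{example}

\noindent{\bf Conclusion.}
For targets which respect the eigenvalue pairing, the no spillover perturbation of \cite{GA} adds to $A$ a scalar on each generalized eigenspace. Its structure, its rank and, for conjugation symmetric real data, its realness can all be read off from the spectral projectors. Every other structured perturbation with the same effect on the given chains differs from it by a structured matrix which annihilates those chains.

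\end{document}
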